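# Barrier States and Costates: Safe Adaptive Control of Smooth Systems with Arbitrary-Order Optimality Across Kinks of the Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens a local safety and ultimate boundedness theorem of Satharasi et al. (2026) for barrier-state adaptive dynamic programming. The critic is defined on the state–costate space, where its Bellman equation is linear and has a smooth solution. The rank condition on the extrapolated Bellman errors can then be proved, and the optimal value function need not be differentiable. The main result assumes smooth data, a stabilizable linearization, at most cubic drift, bounded control effectiveness, a nonintegrable barrier, and an exact full-rank history stack. Given any sublevel set of the value function and any $r$, a controller with sufficiently many weights $L$ and a sufficiently large gain $\kappa$ is safe and exponentially regulating from every state of that set. Its cost is within a factor $1+O(L^{-r})+O(\kappa^{-1}\log L)$ of the known-parameter optimum. The initial weights are arbitrary, and safety persists under small disturbances. For locally Lipschitz data and a continuous value function, safety and an arbitrarily small ultimate bound hold strictly inside any compact sublevel set. For analytic disturbance-free dynamics, a short random input replaces the history stack assumption, with probability one.

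## 1. Introduction

A controller that learns while it operates must respect state constraints before it has learned the model or the optimal policy. Adaptive dynamic programming (ADP) has therefore been combined with safeguarding controllers (Cohen and Belta, 2023) and with barrier states, which express a constraint as boundedness of an extra coordinate (Almubarak et al., 2022).

Satharasi et al. (2026) combine a barrier state with integral concurrent learning (ICL) and the Bellman error extrapolation of Kamalapurkar et al. (2016). Their Theorem 1 gives safety and uniform ultimate boundedness when the initial state and all initial estimation errors lie in a suitable ball. It assumes a $C^1$ value function, a rank condition along the unknown trajectory of the weights, and gain inequalities involving the ideal weights. It does not bound the cost. Moreover, differentiability generally fails around a bounded obstacle, including in that paper's own example (Section 7).

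Related work removes some of these restrictions. Shangguan et al. (2026) treat disturbances and high relative degree, but retain a rank condition for the critic. Karafyllis et al. (2018) and Lopez and Slotine (2021) avoid persistent excitation, starting from a given family of stabilizing feedbacks or of $C^1$ value functions. The convex kernel methods of Berthier et al. (2021) and Hamzi and Vaidya (2026) draw their accuracy from regularity of the value function. Nonsmooth value functions are treated by Kunisch and Vásquez-Varas (2023, 2026). The rates of Schlosser et al. (2024) for moment relaxations are logarithmic or of fixed algebraic order. Minima of $L$ quadratics with a common Hessian cannot in general improve on $L^{-2/n}$ (Gaubert et al., 2011). We know of no earlier closed-loop guarantee of arbitrary order that holds uniformly over initial states, kinks included.

This paper makes three contributions. First, Theorem 1 gives such a guarantee for smooth systems, together with safety and exponential regulation. One design serves all admissible parameters and all states in a prescribed sublevel set, and these sets exhaust the states that could be regulated safely with the parameter known. Second, Theorem 2 gives safety and ultimate boundedness for locally Lipschitz systems with a continuous value function, with no rank condition on the critic and no restriction on the initial weights. Third, Theorem 3 removes the excitation assumption for analytic systems.

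The controller differs from that of Satharasi et al. (2026). Its critic has $2n+1$ arguments, and its actor is reset periodically. Proposition 1 shows that some discontinuity is unavoidable.

Several ingredients are borrowed. Minimization over the initial costate is used by Yegorov and Dower (2021). Passing to phase space to remove singularities is standard in wave propagation (Fomel and Sethian, 2002; Ying and Candès, 2006). Taylor polynomials serve as terminal costs in Krener (2019) and Kunisch and Pfeiffer (2020). Global minimization through piecewise polynomial approximation is classical (Novak, 1988). Theorem 3 adapts the universal input argument of Sussmann (1979).

## 2. Problem Formulation

Consider the system
$$\dot x=Y(x)\theta+f(x)+g(x)u+d(t),\qquad x(0)=x_0, \tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, unknown parameter $\theta\in\mathbb R^p$, and a measurable disturbance satisfying $\|d(t)\|\le\bar d$. Satharasi et al. (2026) study the case $d=0$. The safe set is $\mathcal S=\{h\ge0\}$, and we write $\mathcal O=\{h>0\}$.

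**Assumption 1.** The maps $Y,f,g$ are locally Lipschitz, $Y(0)=0$, $f(0)=0$, $h\in C^1$, and $h(0)>0$. The parameter lies in a known compact set $\Theta\subset\{\vartheta:\|\vartheta\|\le\bar\theta\}$.

The objective is to keep $x(t)$ in $\mathcal O$ and regulate it to the origin, at nearly the cost achievable with $\theta$ known.

## 3. Safety-Embedded Model

Let $B\in C^\infty(0,\infty)$ satisfy $B'<0$ and $B(0^+)=\infty$. The barrier state and the augmented state are
$$z(x)=B(h(x))-B(h(0)),\qquad s(x)=[x^\top,z(x)]^\top .$$
For positive definite $Q$ and $R$, define
$$q(x)=s(x)^\top Qs(x),\qquad \ell(x,u)=q(x)+\|u\|_R^2,\qquad J=\int_0^\infty\ell(x,u)\,dt,$$
where $\|u\|_R^2=u^\top Ru$. The value function $V_\theta(x_0)$ is the infimum of $J$ over trajectories of (1) with $d=0$ that remain in $\mathcal O$. It equals $\infty$ if there are none. We write $V=V_\theta$.

**Remark 1.** Satharasi et al. (2026) treat $z$ as an independent coordinate. Their augmented dynamics conserve $B^{-1}(z+B(h(0)))-h(x)$, so the cost is infinite off the graph $z=z(x)$. We therefore work on the graph, and read their differentiability assumption as $V\in C^1(\mathcal O)$.

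Theorems 1 and 3 use two further conditions, both on known data.

**Assumption 2.** The maps $Y,f,g,h$ are $C^\infty$. For every $\theta\in\Theta$, the linearization of (1) at the origin is stabilizable.

**Assumption 3.** On $\mathcal S$, the map $g$ is bounded and $\|Y(x)\|+\|f(x)\|\le C(1+\|x\|^3)$. Moreover, $\int_0^1B=\infty$.

The growth conditions are automatic if $\mathcal S$ is bounded. The reciprocal barrier satisfies the last condition.

## 4. Parameter Estimator Design

As in ICL (Parikh et al., 2019), let $\mathcal X_i$ be the increment of $x$ over a recorded interval. Let $\mathcal Y_i$ and $\mathcal G_i$ be the integrals of $Y$ and $f+gu$ over that interval.

**Assumption 4.** A finite history stack is available at $t=0$, with $\mathcal X_i=\mathcal Y_i\theta+\mathcal G_i$ and $\Sigma=\sum_i\mathcal Y_i^\top\mathcal Y_i\succ0$.

This is the finite excitation condition as it is used in the proof of Satharasi et al. (2026). For a gain $\kappa>0$, set
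$$\dot{\hat\theta}=\kappa\Sigma^{-1}\sum_i\mathcal Y_i^\top(\mathcal X_i-\mathcal G_i-\mathcal Y_i\hat\theta),\qquad\|\hat\theta(0)\|\le\bar\theta .$$
Then $\dot{\hat\theta}=\kappa(\theta-\hat\theta)$, so
$$\|\hat\theta(t)\|\le\bar\theta,\qquad \|\hat\theta(t)-\theta\|\le2\bar\theta e^{-\kappa t}. \tag{2}$$
The analysis uses the estimator only through (2).

## 5. Control Design

Below, $C$ denotes a positive constant that may change from line to line. It never depends on the mesh $\Delta$, the gain $\kappa$, the start time $t_0$, or the initial conditions. Except in Theorem 2, it is also independent of $\theta\in\Theta$.

### 5.1 Optimal Control Problem

Define
$$\pi(x,\xi)=-\tfrac12R^{-1}g(x)^\top\xi,\qquad H(x,\xi,\vartheta)=q(x)+\xi^\top\big(Y(x)\vartheta+f(x)\big)-\|\pi(x,\xi)\|_R^2 .$$
An *extremal* is a solution of $\dot x=H_\xi$, $\dot\xi=-H_x$ in $\mathcal O\times\mathbb R^n$. Its state component is a disturbance-free trajectory with input $\pi(x,\xi)$. Completing the square gives, for every $C^1$ function $v$,
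$$\ell(x,u)+\nabla v^\top(Y\theta+f+gu)=H(x,\nabla v,\theta)+\|u-\pi(x,\nabla v)\|_R^2 . \tag{3}$$

We use the following classical result (Al'brekht, 1961; Lukes, 1969). Smoothness in the parameter follows from its proof by the stable manifold theorem (van der Schaft, 1991). For smooth data, and $\vartheta$ in the open set where the linearization is stabilizable, the equation $H(x,\nabla v_\vartheta,\vartheta)=0$ has a solution near $x=0$ that is $C^\infty$ in $(x,\vartheta)$ and satisfies
$$v_\vartheta(x)=x^\top P_\vartheta x+O(\|x\|^3).$$
Here $P_\vartheta\succ0$ is the stabilizing solution of the Riccati equation. The higher Taylor coefficients solve successive linear systems.

**Lemma 1.** *Let Assumptions 1–3 hold. There is $\rho_0>0$ such that $V_\theta=v_\theta$ on $\{\|x\|\le\rho_0\}$ for all $\theta\in\Theta$. For every $c>0$ there are a compact set $\mathcal K\subset\mathcal O$ and $a,\Lambda,\rho,C>0$ such that, whenever $\theta\in\Theta$ and $V(x_0)\le c$:*

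*(a) $\|x_0\|^2/C\le V(x_0)\le C\|x_0\|^2$.*

*(b) An optimal trajectory from $x_0$ exists and is generated by an extremal that stays in $\mathcal K\times[-\Lambda,\Lambda]^n$. It satisfies $\|x(t)\|\le Ce^{-at}\|x_0\|$. If $V$ is differentiable at $x_0$, then $\xi(0)=\nabla V(x_0)$.*

*(c) $V(x')^{1/2}\le V(x_0)^{1/2}+C\|x'-x_0\|$ whenever $\|x'-x_0\|\le\rho$.*

**Proof.** Consider any trajectory of cost at most $c$, and fix a closed ball in $\mathcal O$ centered at the origin. The trajectory visits this ball. Outside the ball,
$$\Big|\frac d{dt}\log\|x\|\Big|\le C(\|x\|^2+\|u\|)\le C\ell .$$
Hence $\|x\|\le C$ and $|\dot h|\le C(1+\|u\|)$. Choose $h_0>0$ below the minimum of $h$ on the ball, with $B(h_0)\ge2|B(h(0))|+2$. Where $h\le h_0$ we have $z\ge B(h)/2\ge1$, so
$$\Big|\frac d{dt}\int_{h(x)}^{h_0}B\Big|\le Cz(1+\|u\|)\le C\ell .$$
Since $\int_0^1B=\infty$, the trajectory stays in a fixed compact set $\mathcal K\subset\mathcal O$. There $\|\dot x\|\le C(\|x\|+\|u\|)$, so $x,\dot x\in L^2$. Consequently $x(t)\to0$ and
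$$\|x(t)\|^2\le2\int_t^\infty\|x\|\|\dot x\|\le C\int_t^\infty\ell . \tag{4}$$

For small $x_0$, (3) shows that the feedback $\pi(x,\nabla v_\theta)$ has cost $v_\theta(x_0)$. By (4), a cheaper trajectory would remain in the domain of $v_\theta$, where (3) gives $J\ge v_\theta(x_0)$. Thus $V=v_\theta$ on a ball, whose radius is uniform because $\Theta$ is compact. Together with (4), this proves (a).

A minimizing sequence of inputs has a weakly convergent subsequence in $L^2$. The system is control-affine, so the trajectories converge locally uniformly in $\mathcal K$. The limit is optimal by lower semicontinuity. Along it, (a) gives $\dot V=-\ell\le-2aV$ for some $a>0$, which proves the decay estimate.

Choose a uniform $T_1$ such that $\|x(t)\|\le\rho_0/2$ for $t\ge T_1$. The optimal input minimizes $\int_0^{T_1}\ell+V(x(T_1))$. The terminal cost is smooth near the endpoint, and the state constraint is inactive. The first-order conditions therefore give an extremal with $\xi(T_1)=\nabla V(x(T_1))$. Gronwall's inequality and the $L^2$ bound on $u$ bound $\xi$ uniformly on $[0,T_1]$. For $t\ge T_1$, (3) forces $u=\pi(x,\nabla V)$, and $\xi=\nabla V(x)$ continues the extremal.

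Now keep the optimal input on $[0,T_1]$ and move the initial state to $x'$. For $\|x'-x_0\|\le\rho$, with a uniform $\rho\le\rho_0/2$, the quantity $\int_0^{T_1}\ell+V(x(T_1))$ is a smooth function of $x'$ with uniformly bounded gradient. It majorizes $V$, equals $V$ at $x_0$, and has gradient $\xi(0)$ there. This completes (b) and gives $V(x')\le V(x_0)+C\|x'-x_0\|$. If $\|x_0\|\ge\rho_0/2$, then (c) follows from (a). Otherwise it follows from $\|\nabla V\|\le CV^{1/2}$ on $\{\|x\|\le\rho_0\}$. ∎

The usual topological obstruction to continuous stabilization (Sontag, 1999) takes the following form.

**Proposition 1.** *Let Assumptions 1–3 hold, and suppose that $V$ is finite on a sphere enclosing a point $w\notin\mathcal O$. No family of trajectories in $\mathcal O$ issuing from the sphere can both depend continuously on the initial state and converge uniformly to $0$. In particular, $V$ is not $C^1$ on any neighborhood of the sphere.*

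**Proof.** Such a family would contract the sphere in $\mathbb R^n\setminus\{w\}$, which is impossible. By Lemma 1(c), $V$ is bounded on the sphere. If $V$ were $C^1$ near it, the extremals starting at $(x_0,\nabla V(x_0))$ would give such a family, by Lemma 1(b). ∎

In this situation the gradient reconstruction error of a $C^1$ critic on the state space cannot tend to zero uniformly.

### 5.2 Value Function Approximation

We approximate instead the cost of following an extremal. Fix a level $c>0$ and an integer $r\ge1$, and take $\mathcal K,\Lambda,a$ from Lemma 1 at level $c+2$.

Write $y=(x,\xi)$ and $Z_0=\mathcal K\times[-\Lambda,\Lambda]^n$. Let $Z_i$ be the closed $i\varrho$-neighborhood of $Z_0$, with $\varrho>0$ so small that $Z_4\subset\mathcal O\times\mathbb R^n$. Choose smooth cutoffs with values in $[0,1]$: $\zeta_0$ equals $1$ on $Z_0$ and $0$ outside $Z_1$, while $\zeta$ equals $1$ on $Z_2$ and $0$ outside $Z_3$. Define
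$$\mathcal F(y,\vartheta)=\zeta(y)\,(H_\xi,-H_x),\qquad \tilde\ell(y)=\zeta(y)\,\ell(x,\pi(y))+\mu(1-\zeta_0(y)). \tag{5}$$
Here and below, $\mu$ and $b$ are constants with
$$\mu\ge(c+2)\varrho^{-1}\sup\|\mathcal F\|,\qquad b\ge1+\sup\|D_{(y,\vartheta)}\mathcal F\|,$$
where the suprema are over all $y$ and $\|\vartheta\|\le\bar\theta$.

Fix an even integer $j\ge\max\{2,4rb/a\}$. Let $p_j(x,\vartheta)$ be the Taylor polynomial of $v_\vartheta$ of degree $j$. Extend it smoothly to all $\vartheta$ by multiplying by a cutoff in $\vartheta$ that equals $1$ on $\Theta$. Let $\chi$ be a cutoff equal to $1$ near $x=0$, supported in a ball on which $|V_\vartheta-p_j|\le\|x\|^j$ for all $\vartheta\in\Theta$. The terminal cost
$$\Psi(x,\vartheta)=\chi(x)\big(p_j(x,\vartheta)+\|x\|^j\big)+(c+2)(1-\chi(x))$$
satisfies
$$\min\{V(x),c+2\}\le\Psi(x,\theta)\le V(x)+C\|x\|^j . \tag{6}$$

Let $\Delta$ be the reciprocal of a large integer, and set
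$$T=\frac{\log(1/\Delta)}{2b}\ge1 .$$
If $y(t)=(x(t),\xi(t))$ is the solution of $\dot y=\mathcal F(y,\vartheta)$ starting at $y$, define
$$U_\vartheta(y,\tau)=\int_0^{\tau T}\tilde\ell(y(t))\,dt+\Psi(x(\tau T),\vartheta),\qquad\tau\in[0,1]. \tag{7}$$
This function is $C^\infty$, whatever the singularities of $V$.

**Lemma 2.** *(a) If $y\in Z_0$ and $U_\theta(y,1)<c+2$, then $y(t)$ is an extremal in $Z_2$ for $0\le t\le T$, and*
$$\int_0^1\ell+V(x(1))\le\int_0^T\ell+\Psi(x(T),\theta)\le U_\theta(y,1).$$
*(b) If $V(x)\le c+1$, then*
$$\min_{\xi\in[-\Lambda,\Lambda]^n}U_\theta(x,\xi,1)\le V(x)+C\Delta^{2r}.$$

**Proof.** To leave $Z_2$, the solution must spend time at least $\varrho/\sup\|\mathcal F\|$ outside $Z_1$, at a cost of at least $c+2$. All terms in (7) are nonnegative, so this cannot happen. Hence $\zeta=1$ along the solution, which gives the second inequality in (a). Also $\Psi(x(T),\theta)<c+2$, so (6) gives $\Psi(x(T),\theta)\ge V(x(T))$. Dynamic programming gives the first inequality.

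For (b), take the optimal extremal of Lemma 1. It stays in $Z_0$, so (6) bounds its value of $U_\theta$ by $V(x)+Ce^{-ajT}$. Finally, $e^{-ajT}=\Delta^{aj/(2b)}\le\Delta^{2r}$. ∎

Let $\Omega=\Omega_0\times[0,1]$, where $\Omega_0\subset\mathbb R^{2n}$ is a cube with integer vertices that contains $Z_4$. Let $\sigma:\Omega\to\mathbb R^L$ be the vector of tensor-product B-splines of mesh $\Delta$ and degree
$$k=4r+2n+3 .$$
Thus $L\asymp\Delta^{-(2n+1)}$. The critic is $\hat U=\hat W^\top\sigma$.

We use standard properties of these splines (Schumaker, 2007, Chapters 4, 6 and 12). Every $v=W^\top\sigma$ is $C^1$ and satisfies
$$\|v\|_\infty\le\|W\|_\infty\le C\|v\|_\infty,\qquad\|\nabla v\|_\infty\le C\Delta^{-1}\|v\|_\infty . \tag{8}$$
For every $w\in C^{k+1}(\Omega)$ there is $W^\circ$ such that
$$\|w-W^{\circ\top}\sigma\|_{C^1}\le C\Delta^k\|w\|_{C^{k+1}} . \tag{9}$$

### 5.3 Bellman Error

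With $\mathcal Lv=T\mathcal F^\top\nabla_yv-\partial_\tau v$, the function (7) solves the linear Bellman equation
$$\mathcal LU_\vartheta+T\tilde\ell=0,\qquad U_\vartheta(y,0)=\Psi(x,\vartheta).$$
The extrapolation points are the nodes of the grid of mesh $\Delta/(k+1)$ in $\Omega$. At each node, evaluate $\mathcal L(W^\top\sigma)+T\tilde\ell$. At each node with $\tau=0$, also evaluate $W^\top\sigma-\Psi$. This gives $M=O(L)$ Bellman errors, all affine in $W$:
$$\delta_i(W,\vartheta)=\omega_i(\vartheta)^\top W+\delta_i(0,\vartheta).$$

The next lemma proves the counterpart of the rank condition that Satharasi et al. (2026) assume.

**Lemma 3.** *For all sufficiently small $\Delta$, all $\|\vartheta\|\le\bar\theta$, and all $W\in\mathbb R^L$,*
$$\|W^\top\sigma\|_\infty\le C\max_i|\omega_i(\vartheta)^\top W| . \tag{10}$$
*Consequently $\lambda_{\min}\big(\sum_i\omega_i\omega_i^\top\big)\ge1/(CL)$. The unique minimizer $W(\vartheta)$ of $\sum_i\delta_i(W,\vartheta)^2$ satisfies*
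$$\|W(\vartheta)^\top\sigma-U_\theta\|_\infty\le C\Delta^{2r}+C\Delta^{-1/2}\|\vartheta-\theta\| . \tag{11}$$

**Proof.** Let $v=W^\top\sigma$ and $E=\max_i|\omega_i^\top W|$. The flow of $\mathcal F$ preserves $\Omega_0$, and the derivative of $t\mapsto v(y(tT),\tau-t)$ is $\mathcal Lv$. Therefore
$$\|v\|_\infty\le\|v(\cdot,0)\|_\infty+\|\mathcal Lv\|_\infty .$$

On one cell, replace $\mathcal F$ by its Taylor polynomial of degree one. By (8), this changes $\mathcal Lv$ by at most $CT\Delta\|v\|_\infty$. The result is a polynomial of degree at most $k+1$ in each variable. Such a polynomial is bounded on the cell by a constant times its largest modulus at the nodes of the cell. By scaling, the constant depends only on $k$ and $n$. The same bound applies to $v(\cdot,0)$. Hence
$$\|v\|_\infty\le CE+CT\Delta\|v\|_\infty .$$
Since $T\Delta\to0$, this proves (10). The eigenvalue bound follows from (8).

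Induction in the variational equations bounds the $i$th derivatives of the flow with respect to $(y,\vartheta)$ by $Ce^{i(b-1/2)t}$. Differentiating (7) and absorbing powers of $T$ gives
$$\|U\|_{C^i}\le Ce^{ibT}\le C\Delta^{-i/2},\qquad1\le i\le k+1, \tag{12}$$
where derivatives in $\vartheta$ are included.

Apply (9) to $U_\vartheta$. The $C^1$ error is at most $C\Delta^{(k-1)/2}$, so $|\delta_i(W^\circ,\vartheta)|\le CT\Delta^{(k-1)/2}$. By minimality of $W(\vartheta)$,
$$\max_i|\omega_i^\top(W(\vartheta)-W^\circ)|\le2\Big(\sum_i\delta_i(W^\circ,\vartheta)^2\Big)^{1/2}\le C\sqrt M\,T\Delta^{(k-1)/2}.$$
We have $\sqrt M\le C\Delta^{-n-1/2}$ and $T\le C\Delta^{-1/2}$, so the right side is at most $C\Delta^{(k-2n-3)/2}=C\Delta^{2r}$. Then (10) gives $\|W(\vartheta)^\top\sigma-U_\vartheta\|_\infty\le C\Delta^{2r}$. Combining this with (12) for $i=1$ proves (11). ∎

### 5.4 Update Laws for the Critic and the Actor

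The critic follows the least-squares law
$$\dot{\hat W}=-\kappa\Big(\sum_i\omega_i\omega_i^\top\Big)^{-1}\sum_i\omega_i\,\delta_i(\hat W,\hat\theta),\qquad\omega_i=\omega_i(\hat\theta). \tag{13}$$
The actor starts at a time $t_0>0$. The gain condition is
$$\kappa t_0\ge(4r+1)\log(1/\Delta)+\log\big(1+\|\hat W(0)\|_\infty\big). \tag{14}$$
It involves only quantities chosen by the designer.

**Lemma 4.** *Let $\Delta$ be as in Lemma 3, and let (2) hold. For every $\kappa>0$ and every $\hat W(0)$, the weights converge exponentially to $W(\theta)$. Under (14),*
$$\|\hat U(t)-U_\theta\|_\infty+\|\hat\theta(t)-\theta\|\le C\Delta^{2r},\qquad t\ge t_0 .$$

**Proof.** Equation (13) reads $\dot{\hat W}=-\kappa(\hat W-W(\hat\theta))$. The map $W(\cdot)$ is smooth, so (2) gives exponential convergence. Variation of constants, together with (2), (8) and (11), gives
$$\|\hat U(t)-U_\theta\|_\infty\le e^{-\kappa t}\big(\|\hat W(0)\|_\infty+CT\big)+C\Delta^{2r}+C\Delta^{-1/2}\kappa te^{-\kappa t}.$$
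Now use $\kappa te^{-\kappa t}\le e^{-\kappa t/2}$ and (14). ∎

The actor applies $u=0$ on $[0,t_0)$. At each time $t_i=t_0+i$, $i\ge0$, it selects one of two modes for the interval $[t_i,t_{i+1})$.

- **Costate mode**, if $\|x(t_i)\|^2>\Delta^r$. Choose $\xi_i\in[-\Lambda,\Lambda]^n$ that minimizes $\hat U(x(t_i),\xi,1)$ to within $\Delta^{2r}$. Apply $u=\pi(\hat y)$, where
$$\dot{\hat y}=\mathcal F(\hat y,\hat\theta),\qquad\hat y(t_i)=(x(t_i),\xi_i).$$
- **Local mode**, otherwise. Apply $u=\pi\big(x,\nabla_xp_j(x,\hat\theta)\big)$.

**Remark 2.** The minimization needs no optimization oracle. It splits into $O(\Delta^{-n})$ problems, each for a polynomial of fixed degree on a box in $\mathbb R^n$. By the Tarski–Seidenberg theorem, whether such a polynomial falls below a given threshold on a given box is decided by a fixed finite list of polynomial sign tests. The list depends only on $n$ and $k$. For $t\ge t_0$, Lemma 4 and (8) give $\|\hat U\|_{C^1}\le CT/\Delta$. Bisection on the threshold, and then on the box, therefore takes $O(\log(1/\Delta))$ tests per problem. One decision costs $O(L^{1/2})$ real arithmetic operations and comparisons. Evaluating (13) costs $O(L^3)$ operations.

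## 6. Stability Analysis

**Theorem 1.** *Let Assumptions 1–4 hold, and fix $c>0$ and an integer $r\ge1$. There are $\Delta_*,t_*,d_*,\lambda,C>0$ and a compact set $\mathcal K_*\subset\mathcal O$, independent of $\theta\in\Theta$ and of the history stack, with the following property. Suppose that $\Delta\le\Delta_*$, $t_0\le t_*$, $\bar d\le d_*$, and (14) holds. Then, for every $x_0$ with $V(x_0)\le c$, the controller of Section 5 gives:*

*(i) $x(t)\in\mathcal K_*$ and $\|s(x(t))\|\le Ce^{-\lambda t}\|x_0\|+C\bar d$ for all $t\ge0$;*

*(ii) $\hat\theta\to\theta$ and $\hat W\to W(\theta)$ exponentially;*

*(iii) if $d=0$, then*
$$J\le\big(1+C\Delta^r+Ct_0\big)V(x_0). \tag{15}$$

**Proof.** Part (ii) is (2) and Lemma 4. Let $\mathcal K_*$ be the projection of $Z_3$ onto the state space. Write
$$x_i'=x(t_i),\qquad V_i=V(x_i'),\qquad J_i=\int_{t_i}^{t_{i+1}}\ell .$$
The thresholds $\Delta_*,t_*,d_*$ will be reduced finitely many times.

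On $[0,t_0]$ we have $\|x(t)-x_0\|\le Ct_0(\|x_0\|+\bar d)$. By Lemma 1,
$$V_0^{1/2}\le(1+Ct_0)V(x_0)^{1/2}+C\bar d,\qquad\int_0^{t_0}\ell\le Ct_0\big(V(x_0)+\bar d^2\big). \tag{16}$$
Thus the state stays in $\mathcal K_*$ on this interval, and $V_0\le c+1$.

We claim that if $V_i\le c+1$, then the state stays in $\mathcal K_*$ on $[t_i,t_{i+1}]$ and
$$(V_{i+1}+J_i)^{1/2}\le(1+C\Delta^r)V_i^{1/2}+C\bar d . \tag{17}$$

*Costate mode.* Since $x_i'\in\mathcal K$, the point $(x_i',\xi_i)$ lies in $Z_0$. Lemmas 2(b) and 4 give
$$U_\theta(x_i',\xi_i,1)\le V_i+C\Delta^{2r}<c+2 .$$
By Lemma 2(a), the extremal from this point with the true parameter stays in $Z_2$. Its state $\bar x$ and input $\bar u$ satisfy
$$\int_0^1\ell(\bar x,\bar u)+V(\bar x(1))\le V_i+C\Delta^{2r}.$$
Apply Gronwall's inequality on the unit interval, first to $\hat y$ and then to the plant. After a shift of time,
$$\|u-\bar u\|_\infty\le C\Delta^{2r},\qquad\|x-\bar x\|_\infty\le C(\Delta^{2r}+\bar d)<\varrho .$$
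In particular, $x$ stays in $\mathcal K_*$.

The number $J_i^{1/2}$ is the $L^2$ norm of $(Q^{1/2}s,R^{1/2}u)$, and $s$ is Lipschitz on $\mathcal K_*$. The triangle inequality and Lemma 1(c) therefore give
$$(V_{i+1}+J_i)^{1/2}\le(V_i+C\Delta^{2r})^{1/2}+C(\Delta^{2r}+\bar d).$$
In this mode $V_i\ge\Delta^r/C$, so (17) follows.

*Local mode.* The feedback is $O(\|x\|)$. Hence $\|x(t)\|\le C(\|x_i'\|+\bar d)$ on the interval, and the state stays in a small ball contained in $\mathcal K$ on which $V=v_\theta$. There
$$\|u-\pi(x,\nabla V)\|\le C(\|x\|+\Delta^{2r})\|x\| .$$
By (3) and $\|x_i'\|^2\le\Delta^r$,
$$\begin{aligned}V_{i+1}+J_i&=V_i+\int_{t_i}^{t_{i+1}}\big(\|u-\pi(x,\nabla V)\|_R^2+\nabla V^\top d\big)\\&\le(1+C\Delta^r)V_i+C\big(V_i^{1/2}\bar d+\bar d^2\big).\end{aligned}$$
This proves the claim.

On $\mathcal K_*$ we have $\|\dot x\|\le C(\|x\|+\|u\|)+\bar d$. Thus $\|x(t)\|\le C(\|x(t')\|+J_i^{1/2}+\bar d)$ for all $t,t'\in[t_i,t_{i+1}]$. Integrating over $t'$ yields
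$$\max_{[t_i,t_{i+1}]}\|x\|\le C\big(J_i^{1/2}+\bar d\big). \tag{18}$$
By (17), $V_{i+1}\le c+2$. Lemma 1(a) and (18) then give $\alpha V_{i+1}\le J_i+\bar d^2$ for a constant $\alpha>0$. Combining this with (17),
$$(1+\alpha)^{1/2}V_{i+1}^{1/2}\le(1+C\Delta^r)V_i^{1/2}+C\bar d .$$
For small $\Delta_*$ there is consequently $\lambda>0$ such that
$$V_{i+1}^{1/2}\le e^{-\lambda}V_i^{1/2}+C\bar d . \tag{19}$$

Choose $d_*$ so that $Cd_*\le(1-e^{-\lambda})(c+1)^{1/2}$. Then $V_i\le c+1$ for all $i$, by induction. Part (i) follows from (16)–(19) and the bound $\|s(x)\|\le C\|x\|$ on $\mathcal K_*$.

If $d=0$, then (17) gives $J_i\le V_i-V_{i+1}+C\Delta^rV_i$, and (19) gives $\sum_iV_i\le CV_0$. Summing and using (16) proves (15). ∎

**Remark 3.** We have $\Delta^r\asymp L^{-r/(2n+1)}$, and $r$ is arbitrary. For fixed $\|\hat W(0)\|_\infty$, equality in (14) gives $t_0=O(\kappa^{-1}\log L)$. Hence, for every $\nu>0$, a relative cost gap $\varepsilon$ is achieved with $O(\varepsilon^{-\nu})$ weights and $\kappa=O(\varepsilon^{-1}\log(1/\varepsilon))$.

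The family of initial sets cannot be enlarged. Any state that a locally square-integrable input steers to the origin within $\mathcal O$ has finite value, by Lemma 1. By Lemma 1(c), every compact set of such states lies in some $\{V\le c\}$.

The next theorem drops Assumptions 2 and 3.

**Theorem 2.** *Let Assumptions 1 and 4 hold, and let $0<c<c'$. Suppose that $\{V\le c'\}$ is a compact subset of $\mathcal O$, and that $V$ is finite and continuous on a neighborhood of it. For every $\eta>0$, the costate mode, built from smooth approximations of the data with a suitable terminal cost and horizon, has the following property. If $\Delta,t_0,\bar d$ are sufficiently small and (14) holds with $r=1$, then every trajectory from $\{V\le c\}$ stays in a compact subset of $\mathcal O$, and*
$$\limsup_{t\to\infty}\|s(x(t))\|\le\eta,\qquad\int_0^t\ell\le V(x_0)+\eta(1+t)\quad\text{for all }t\ge0 .$$
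*The parameter estimate and the weights converge exponentially.*

**Proof.** After multiplying $Q$ and $R$ by a constant, assume $c'=c+3$. Let $\mathcal K\subset\mathcal O$ be a compact neighborhood of $\{V\le c+3\}$. Choose $\varrho$ so that the closed $4\varrho$-neighborhood of $\mathcal K$ lies in $\mathcal O$. Fix $\gamma\in(0,1/6)$, to be specified at the end. Set
$$\Psi=\gamma+(c+2)(1-\chi),$$
where the cutoff $\chi$ equals $1$ near $0$ and is supported in $\{V<\gamma\}$. Then $\Psi\ge\min\{V,c+2\}$.

*Horizon.* Moving away from a nonzero state has a cost bounded below, so $V$ is positive away from $0$. By compactness there is $\gamma'\in(0,\gamma)$ such that $\chi=1$ on $\{V\le2\gamma'\}$. Take a $\gamma'$-optimal trajectory from a point $x$ with $V(x)\le c+1$. It stays in $\{V\le c+2\}$, and $V$ increases by at most $\gamma'$ between any two times. Since $\int\|x\|^2\le C$, it enters the neighborhood $\{V\le\gamma'\}$ of the origin by a uniform time $T\ge1$. Hence $\Psi(x(T))=\gamma$ and
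$$\int_0^T\ell+\Psi(x(T))\le V(x)+2\gamma . \tag{20}$$

*Smoothing.* Replace $Y,f,g,q$ by smooth uniform approximations on the $4\varrho$-neighborhood of $\mathcal K$, keeping $q\ge0$. Drive the true and the smoothed systems from the same state by the same input, with $\int_0^T\|u\|_R^2\le c+3$. Suppose that either trajectory stays within $3\varrho$ of $\mathcal K$. Gronwall's inequality, with the Lipschitz constants of the true data, shows that their distance tends to zero uniformly as the approximation is refined. Choose the approximation so that the two values of $\int_0^T\ell+\Psi$ differ by at most $\gamma$, and the distance is smaller than both $\varrho$ and $\operatorname{dist}(\{V\le c+3\},\partial\mathcal K)$.

For $V(x)\le c+1$, minimize the smoothed cost over trajectories from $x$ that stay in $\mathcal K$. By (20) and weak compactness, a minimizer exists and costs at most $V(x)+3\gamma$. On the true system its input costs less than $c+2$. The true trajectory therefore lies in $\{V\le c+2\}$, so the minimizer lies in the interior of $\mathcal K$. It is thus an extremal of the smoothed problem, and Gronwall's inequality bounds its costate by a uniform $\Lambda$.

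Define (5) and (7) with these data. Then $\min_\xi U_\theta(x,\xi,1)\le V(x)+3\gamma$. The proofs of Lemmas 3 and 4 use only smoothness of the data and $1\le T\le\log(1/\Delta)/(2b)$. Both lemmas therefore apply for small $\Delta$.

*Closed loop.* If $V_i\le c+1$, the selected costate has $U_\theta\le V_i+4\gamma$ for small $\Delta$. As in Lemma 2(a), it generates a smoothed extremal in $Z_2$. On the true disturbance-free system, the input of this extremal gives
$$\int_0^1\ell+V(x(1))\le\int_0^T\ell+\Psi(x(T))\le V_i+5\gamma,$$
and the trajectory stays in $\{V\le c+2\}$. Now use Gronwall's inequality and uniform continuity of $V$ near that set. For small $\Delta$ and $\bar d$, the actual trajectory stays in $\mathcal K$ and
$$V_{i+1}+J_i\le V_i+6\gamma . \tag{21}$$
For small $t_0$ we also have $V_0+\int_0^{t_0}\ell\le V(x_0)+\gamma$.

Estimate (18) holds with a constant that depends on $\mathcal K$ and the true data, but not on $\gamma$. Given $\eta'\in(0,1)$, continuity of $V$ at $0$ therefore yields $\alpha>0$, independent of $\gamma$, such that $V_{i+1}\ge\eta'$ implies $J_i\ge\alpha$ when $\bar d$ is small. If $12\gamma\le\alpha$, then (21) gives
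$$V_{i+1}\le\max\{\eta',\,V_i-\alpha/2\}.$$
Thus $V_i\le c+1$ for all $i$, and eventually $V_i\le\eta'$. From then on, (18) and (21) give $\|s\|\le C\big((\eta'+6\gamma)^{1/2}+\bar d\big)$, with $C$ independent of $\eta'$ and $\gamma$. Choose $\eta'$, and then $\gamma$, small in terms of $\eta$. Summing (21) proves the cost bound. ∎

If $V\in C^1(\mathcal O)$, as Satharasi et al. (2026) assume, then small sublevel sets of $V$ are compact, because crossing a fixed annulus about the origin has a cost bounded below. Theorem 2 therefore applies under their hypotheses.

To dispense with Assumption 4, draw independent vectors $a_0,a_1,\dots$ uniformly from $[-1,1]^m$. On $[0,t_0]$, apply
$$u(t)=\|x_0\|\sum_{i\ge0}a_it^i/i! .$$
Select any $\theta'\in\Theta$ such that
$$x(t)-x_0-\int_0^t(f+gu)=\Big(\int_0^tY\Big)\theta',\qquad0\le t\le t_0 . \tag{22}$$
These conditions reduce to $p$ linear normal equations, and the true parameter satisfies them. Then restart the clock and run the controller of Section 5 with $\hat\theta\equiv\theta'$.

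**Theorem 3.** *Let Assumptions 1–3 hold, let $Y,f,g$ be real analytic, and let $d=0$. For each $\theta\in\Theta$ and each $x_0$ with $V(x_0)\le c$, this procedure satisfies conclusions (i) and (iii) of Theorem 1 with probability one, under the same conditions on $\Delta,t_0,\kappa$ after adjusting $t_*$ and $C$.*

**Proof.** The case $x_0=0$ is trivial. Let $\mathcal N$ be the subspace of all $\vartheta$ such that $Y(x(t))\vartheta\equiv0$ along every trajectory of the true plant from $x_0$. We first show that $\theta'-\theta\in\mathcal N$ almost surely. We may assume $\mathcal N\ne\mathbb R^p$.

For each unit vector $\vartheta\in\mathcal N^\perp$, some input gives $Y(x(t))\vartheta\ne0$ at some time. By $L^1$ approximation, the input can be taken polynomial. The property persists for nearby $\vartheta$ and nearby initial states. By compactness of the unit sphere, there is a neighborhood of $x_0$ from each point of which every nonzero $\vartheta\in\mathcal N^\perp$ is detected by some polynomial input. By analyticity in time, detection occurs at arbitrarily small times.

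Concatenate at most $p$ such short inputs, staying in that neighborhood. Let each one detect a vector of $\mathcal N^\perp$ that its predecessors missed. At finitely many instants, the matrices $Y(x(t))$ then have trivial common kernel on $\mathcal N^\perp$. This remains true when the concatenation is replaced by a sufficiently $L^1$-close polynomial input. For that input, analyticity shows that the matrices
$$G_i=\frac{d^i}{dt^i}Y(x(t))\Big|_{t=0}$$
have trivial common kernel on $\mathcal N^\perp$. Hence a finite stack of their restrictions to $\mathcal N^\perp$ has a nonzero minor of order $\dim\mathcal N^\perp$.

This minor is a polynomial in finitely many derivatives of the input at $t=0$, and it is not identically zero. It is therefore almost surely nonzero for the random input. Equation (22) gives $Y(x(t))(\theta'-\theta)\equiv0$ on $[0,t_0]$, so $\theta'-\theta\in\mathcal N$.

By uniqueness of solutions, the plants with parameters $\theta$ and $\theta'$ have the same trajectories from $x_0$ under every input. In particular $V_{\theta'}(x_0)=V_\theta(x_0)$. The proof of Theorem 1 now applies with $\theta'$ as the true parameter. The only change is that the initial interval has length $2t_0$ and carries an input bounded by $C\|x_0\|$, which preserves (16). ∎

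## 7. Example

The obstacle avoidance problem of Satharasi et al. (2026) is
$$\dot x_1=\theta_1x_1+\theta_2x_2,\qquad\dot x_2=\theta_3(x_1+x_2)+\theta_4x_1^2x_2+(\cos2x_1+2)u,$$
with $\theta=(-1,-1,-\tfrac12,-\tfrac12)$, $h=(x_1-1)^2+(x_2-2)^2-\tfrac14$, and a reciprocal barrier. The dynamics are analytic. Assumptions 1–3 hold for any compact $\Theta\ni\theta$ on which $\vartheta_2\neq0$.

The value function is finite on all of $\mathcal O$. Indeed, $x_2$ can be moved arbitrarily fast. If the vertical segment from the initial state to the axis $x_2=0$ misses the obstacle, move quickly along it. Then hold $x_2=0$, so that $\dot x_1=-x_1$. Otherwise the state lies above the obstacle. In that case first bring $x_2$ to at least $3$ and hold it there until $x_1=0$.

### 7.1 Discussion

Proposition 1, applied to a circle around the obstacle, shows that $V$ is not $C^1$. The earlier theorem's differentiability hypothesis thus fails for this example. Theorem 1 covers any compact subset of $\mathcal O$, including the points where $V$ has kinks. Theorem 3 does so without prerecorded data.

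## 8. Conclusion

Adding the costate to the arguments of a barrier-state critic makes the Bellman regression linear, of full rank, and accurate to any prescribed order for smooth data. Under Assumptions 1–4, this gives safe exponential regulation and nearly optimal cost on any compact set of safely regulable states, from arbitrary initial weights.

The results have limitations. The design depends on the chosen sublevel set, and the rates require smooth data. The constants are not explicit and may grow rapidly with $n$ and $r$, so the curse of dimensionality remains. The state measurements and the identification data are assumed exact, and no numerical study is reported. Noisy identification and moving obstacles are left open.

## References

Al'brekht, E.G. (1961). On the optimal stabilization of nonlinear systems. *J. Appl. Math. Mech.*, 25.

Almubarak, H., Sadegh, N., and Theodorou, E.A. (2022). Safety embedded control of nonlinear systems via barrier states. *IEEE Control Syst. Lett.*, 6.

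Berthier, E., Carpentier, J., Rudi, A., and Bach, F. (2021). Infinite-dimensional sums-of-squares for optimal control. arXiv:2110.07396.

Cohen, M.H. and Belta, C. (2023). Safe exploration in model-based reinforcement learning using control barrier functions. *Automatica*, 147.

Fomel, S. and Sethian, J.A. (2002). Fast-phase space computation of multiple arrivals. *Proc. Natl. Acad. Sci. USA*, 99.

Gaubert, S., McEneaney, W., and Qu, Z. (2011). Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. *Proc. IEEE CDC–ECC*.

Hamzi, B. and Vaidya, U. (2026). Kernel-based LMI approaches to solving the Hamilton–Jacobi–Bellman equation and nonlinear optimal control. arXiv:2603.01084.

Kamalapurkar, R., Walters, P., and Dixon, W.E. (2016). Model-based reinforcement learning for approximate optimal regulation. *Automatica*, 64.

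Karafyllis, I., Kontorinaki, M., and Krstic, M. (2018). Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters. arXiv:1811.10833.

Krener, A.J. (2019). Adaptive horizon model predictive control and Al'brekht's method. Preprint.

Kunisch, K. and Pfeiffer, L. (2020). The effect of the terminal penalty in receding horizon control for a class of stabilization problems. *ESAIM Control Optim. Calc. Var.*, 26.

Kunisch, K. and Vásquez-Varas, D. (2023). Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. arXiv:2312.11981.

Kunisch, K. and Vásquez-Varas, D. (2026). Structure preserving approximation of semiconcave functions. arXiv:2602.07770.

Lopez, B.T. and Slotine, J.-J. (2021). Adaptive variants of optimal feedback policies. arXiv:2104.02709.

Lukes, D.L. (1969). Optimal regulation of nonlinear dynamical systems. *SIAM J. Control*, 7.

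Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.

Parikh, A., Kamalapurkar, R., and Dixon, W.E. (2019). Integral concurrent learning: adaptive control with parameter convergence using finite excitation. *Int. J. Adapt. Control Signal Process.*, 33.

Satharasi, T., Ogri, T.E., Qureshi, M., Volle, K., and Kamalapurkar, R. (2026). Safe adaptive feedback control via barrier states. arXiv:2601.00476.

Schlosser, C., Tacchi, M., and Lazarev, A. (2024). Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

Schumaker, L.L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

Shangguan, Z., Xiao, W., Li, Q., Yang, B., and Guan, X. (2026). Synthesizing safety in infinite-horizon optimal control for disturbed high-relative-degree systems via barrier-regulating auxiliary variables. arXiv:2604.09004.

Sontag, E.D. (1999). Stability and stabilization: discontinuities and the effect of disturbances. In *Nonlinear Analysis, Differential Equations and Control*. Kluwer.

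Sussmann, H.J. (1979). Single-input observability of continuous-time systems. *Math. Systems Theory*, 12.

van der Schaft, A.J. (1991). On a state space approach to nonlinear $H_\infty$ control. *Systems Control Lett.*, 16.

Yegorov, I. and Dower, P.M. (2021). Perspectives on characteristics based curse-of-dimensionality-free numerical approaches for solving Hamilton–Jacobi equations. *Appl. Math. Optim.*, 83.

Ying, L. and Candès, E.J. (2006). The phase flow method. *J. Comput. Phys.*, 220.
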